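\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=cyan]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\mfm}{\mathfrak{m}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

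\title{Exact Generalization Errors of Mean-field Networks:\\ Sampling Raises the Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading order, the training, test and weak generalization errors of KL-regularized empirical risk minimization over mean-field networks with quadratic loss. On average, training on $n$ samples gives the same predictor as training on the whole population at a higher temperature. This temperature is determined by the spectrum of the \emph{untrained} kernel, even when the network learns features which that kernel cannot. The result is non-asymptotic and dimension-free, holds for inputs satisfying a log-Sobolev inequality, and assumes no model for the labels. For a one-hidden layer network and multi-index data, it gives the limiting risk at polynomial sample sizes and the exact threshold at which feature learning begins.
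\end{abstract}

\section{Introduction}

A theory of generalization should predict how a trained model will perform on new data. For kernel ridge regression this has largely been achieved: training and test errors are given by explicit formulas, in which the finite sample acts by increasing the ridge \cite{sollich,jacot,cheng,misiakiewicz}. Kernel models, however, do not learn features. Networks in the mean-field regime do \cite{mei,chizat}, and noisy gradient descent drives them to the minimizer of a Kullback--Leibler (KL) regularized risk, called the Gibbs measure \cite{hu}.

Aminian, Cohen and Szpruch \cite{acs} differentiated the Gibbs measure with respect to the data measure. They bounded its weak generalization error by $\mathcal O(\beta^2/n)$, where $\beta^2$ is proportional to the inverse temperature. Their derivative contains the resolvent of an operator built from the \emph{trained} features, and they bound this resolvent by the identity. The actual size of the error is therefore left open. In particular, the bound is uninformative at the low temperatures where the network fits label noise, which is the regime that motivates the study of overparameterized models.

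We evaluate the effect of this resolvent. Let $b$ be the normalized inverse temperature and let $\df_1,\df_2$ be the degrees of freedom of the untrained kernel (Definition~\ref{def:eff}). Define $b_*\le b$ by $b_*=b(1-\df_1(b_*)/n)$, and let $R_*$ be the risk of the Gibbs measure trained on the \emph{population} at inverse temperature $b_*$. We prove that
\begin{equation}\label{eq:informal}
\text{test error}\approx\frac{R_*}{1-\df_2(b_*)/n},\qquad
\text{training error}\approx\Big(\frac{b_*}{b}\Big)^2\times\text{test error}.
\end{equation}
Feature learning enters only through $R_*$, which does not involve the sample. The cost of sampling is the same as for a network that learns no features.

Our contributions are the following.
\begin{itemize}
\item We show that the response of the trained network to one new data point is that of the untrained kernel (Theorem~\ref{thm:response}).
\item We prove \eqref{eq:informal}, identify the mean predictor, and obtain the leading term of the weak generalization error, from the regime where it is of order $1/n$ to the regime where it is of order one (Theorem~\ref{thm:main}). The smallness condition which we need is sharp up to logarithms (Remark~\ref{rem:sharp}).
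\item For multi-index data in dimension $d$ and $n\approx d^\alpha$ samples, with $\alpha>1$ not an integer, we compute the limiting risk (Theorem~\ref{thm:app}). Above an explicit output scale, of order $n/d$, the network does no better than a polynomial of degree $\lfloor\alpha\rfloor$. Below that scale it does strictly better, and well below it the network attains the Bayes risk.
\end{itemize}

\section{Preliminaries}

\paragraph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Norms and inner products of functions of the data are taken in $L^2$ of the population, unless another space is indicated. We put $L=\log n$ and assume $n\ge3$.

\subsection{Problem formulation}

The data $Z_i=(X_i,Y_i)\in\mbR^d\times\mbR$, $i\le n$, are i.i.d.\ with law $\nu$, and $\nu_n$ is their empirical measure. A neuron is a measurable function $\phi:\Theta\times\mbR^d\to[-1,1]$, where $\Theta$ is a Polish space carrying a prior $\gamma$. Given an output scale $A>0$ and a probability measure $m$ on $\Theta$, the network and its risk are
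\[
f_m(x)=A\int\phi(\theta,x)\,m(\mrd\theta),\qquad \R(m,\mu)=\int(y-f_m(x))^2\mu(\mrd z).
\]

\paragraph{Learning algorithm:} The Gibbs measure at inverse temperature $b$ is
\begin{equation}\label{eq:gibbs}
\mfm_b(\mu)=\operatorname*{argmin}_m\big\{b\,\R(m,\mu)+2A^2\,\KL(m\|\gamma)\big\}.
\end{equation}
This is the algorithm of \cite{acs}, with $b=4A^2\beta^2/\sigma^2$ in their notation. We write $\hat m=\mfm_b(\nu_n)$. Its weak generalization error (WGE) is
\[
\gen=\E\big[\R(\hat m,\nu)-\R(\hat m,\nu_n)\big].
\]
The untrained feature vector of an input $x$ is $\phi_x=\phi(\cdot,x)\in L^2(\gamma)$.

\begin{assumption}\label{ass:1}
There is $\epsilon\ge1/n$ such that:
\begin{enumerate}[(i)]
\item $\E Y^2\le1$ and $Y^2\le n$;
\item $X$ satisfies the log-Sobolev inequality $\mathrm{Ent}(h(X)^2)\le2\epsilon\,\E|\nabla h(X)|^2$ for smooth $h$;
\item $\int\phi_x\,\mrd\gamma=0$ and $\|\phi_x-\phi_{x'}\|\le|x-x'|$ for all $x,x'$, and $\|\E\phi_X\|^2\le\epsilon$.
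\end{enumerate}
\end{assumption}

Here $1/\epsilon$ is an effective input dimension. Condition (ii) holds for a Gaussian vector with covariance at most $\epsilon I$, and for its $1$-Lipschitz images. Condition (iii) allows both layers to be trained. For example, it holds for $\phi=a\tanh(w\cdot x)$ when $X$ is symmetric and the prior makes $a$ uniform on $[-1,1]$ and $w$ standard Gaussian. We obtain a larger range of validity in the following special case.

\begin{assumption}[One-hidden layer network with fixed output weights]\label{ass:2}
The prior on $\theta=(w,w')\in\mbR^{2d}$ is standard Gaussian, and $\phi(\theta,x)=\frac12(\varphi(w\cdot x)-\varphi(w'\cdot x))$ for a $1$-Lipschitz activation $\varphi:\mbR\to[-1,1]$. Moreover $\E|X|^2\le1$ and $\|\E XX^\top\|\le\epsilon$.
\end{assumption}

This describes a network in which half of the hidden units have output weight $A$ and half have output weight $-A$. It implies Assumption~\ref{ass:1}(iii), the last condition following from the Gaussian Poincar\'e inequality. Our bounds are expressed through
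\begin{equation}\label{eq:params}
\rho=\frac nb,\qquad \Lambda=1+\frac1\rho,\qquad
\eta^2=\begin{cases}\epsilon\,(1+b/A^2)&\text{under Assumption~\ref{ass:2}},\\ \epsilon+\sqrt b/A&\text{in general},\end{cases}\qquad \delta=\sqrt\eta\,\log n .
\end{equation}

\begin{definition}[Effective temperature]\label{def:eff}
Let $\Sigma=\E[\phi_X\otimes\phi_X]$. For $u>0$ and $j=1,2$ set
\[
\tau(u)=\tr\big[\Sigma(I+u\Sigma)^{-1}\big],\qquad \df_j(u)=\tr\big[(u\Sigma(I+u\Sigma)^{-1})^j\big].
\]
The effective inverse temperature $b_*$ is the unique positive solution of $b_*=b(1-\df_1(b_*)/n)$. We write
\[
q_j=\df_j(b_*)/n,\qquad v_*=\tau(b_*),\qquad f_*=f_{\mfm_{b_*}(\nu)},\qquad R_*=\E(Y-f_*(X))^2 .
\]
\end{definition}

Since $\df_1(u)=u\tau(u)$ and $0\le\tau\le1$, we have
\begin{equation}\label{eq:bstar}
b_*(\rho+v_*)=n,\qquad 1-q_2\ge1-q_1=\frac{b_*}b=\frac\rho{\rho+v_*}\ge\frac1\Lambda .
\end{equation}

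\subsection{Related works}

\paragraph{Generalization in the mean-field regime:} Upper bounds for Gibbs measures are given in \cite{acs,chen,suzuki,takakura,mousavi,shang}. Several of these separate networks from kernel methods, and \cite{shang} obtains nearly minimax rates for well-specified index models. They bound the errors rather than evaluate them. Chen et al.\ \cite{chen} use Talagrand's inequality to keep the trained kernel close to the initial one at very large output scales. We borrow this use of the inequality. We need closeness only in an averaged sense, which is compatible with feature learning.

\paragraph{Exact risk formulas:} For linear and kernel ridge regression, \eqref{eq:informal} is known \cite{sollich,jacot,wei,cheng,misiakiewicz}. Three ideas in our proof come from this literature: exchanging population weight for samples one at a time \cite{sollich,cheng}, recovering risks by differentiating in the regularization \cite{jacot,wei}, and a standard resolvent calculation \cite{bai,louart}. Leave-one-out arguments for nonlinear estimators go back at least to \cite{elkaroui}. With feature learning, exact formulas are available for special models, such as a single gradient step \cite{ba} or quadratic activations \cite{erba}. Statistical physics predicts adaptive kernels, transitions to feature learning and condensation of hidden units in related models \cite{rubin,lauditi,urbani,twofluid}. We are not aware of an earlier statement of \eqref{eq:informal} for the nonlinear estimator \eqref{eq:gibbs}.

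\section{Response to one data point}\label{sec:response}

In this section we study how the minimum in \eqref{eq:gibbs} changes when one observation is added. Proofs are in Appendix~\ref{app:response}.

Throughout Sections~\ref{sec:response} and~\ref{sec:main}, Assumption~\ref{ass:1} holds, $b\ge1$, and $C\Lambda^C\delta\le1$ for a sufficiently large constant $C$. We write $a\lesssim a'$, or $a=O(a')$, for $|a|\le C\Lambda^Ca'$. A quantity is \emph{negligible}, written $\negl$, if it is at most $n^{-K}$ in absolute value, where $K$ can be made as large as we wish by enlarging the constants $C$. An event is \emph{overwhelming} if its complement has negligible probability. Constants depend only on $K$. Note that $\delta\ge n^{-1/4}$, so $n$ is large and $b\le n^2$.

We interpolate between the sample and the population. To accommodate large residuals, we modify the loss beyond the level $M=\eta^{-1/2}$, setting
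\[
\ell_\kappa(r)=r^2+(\kappa-1)(|r|-M)_+^2 .
\]
The hybrid objective is
\begin{equation}\label{eq:hybrid}
\mathcal V_{k,s}(m)=2A^2\KL(m\|\gamma)+\frac1\rho\sum_{i\le k}\ell_\kappa(Y_i-f_m(X_i))+s\int\ell_{\kappa'}(y-f_m(x))\,\nu(\mrd z).
\end{equation}
We use two versions: the \emph{upper} one, with $(\kappa,\kappa')=(1,4\Lambda)$, and the \emph{lower} one, with $(\kappa,\kappa')=(\frac12,\frac1{4\Lambda})$. The upper version of $\mathcal V_{n,0}$ is the objective minimized by $\hat m$. We call $(k,s)$ \emph{admissible} if $0\le k\le n$, $0\le s\le2b$ and $s+k/\rho\ge b/(4\Lambda)$.

Let $m_0$ minimize $\mathcal V_{k,s}$. Its response to a force $t$ applied at the input $x$ is described by the convex function
\[
Q_x(t)=\sup_m\Big\{2t\big(f_m(x)-f_{m_0}(x)\big)-\big(\mathcal V_{k,s}(m)-\mathcal V_{k,s}(m_0)\big)\Big\}.
\]
We compare it with a deterministic quantity which depends only on the untrained kernel.

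\begin{lemma}\label{lem:fixed}
For admissible $(k,s)$, the map $T(v)=\tau(s+k/(\rho+v))$ has a unique fixed point $v_{k,s}$ in $[0,1]$. For $v\in[0,1]$, the numbers $v-T(v)$ and $v-v_{k,s}$ have the same sign, and $|v-v_{k,s}|\le\Lambda|v-T(v)|$. In particular $v_{n,0}=v_*$ and $|v_{n-1,0}-v_*|\le\Lambda/(n-1)$.
\end{lemma}

\begin{theorem}[Response of the trained network]\label{thm:response}
Let $(k,s)$ be admissible and take either version of \eqref{eq:hybrid}. Then $0\le Q_x(t)\le t^2$ for all $x$ and $t$. Moreover, there is a deterministic $\delta_0$, independent of $(k,s)$ and with $\delta\le\delta_0\lesssim\delta$, such that for a fresh input $X$, with overwhelming probability,
\begin{equation}\label{eq:response}
|Q_X(t)-v_{k,s}\,t^2|\le\delta_0\,t^2\qquad\text{for all }|t|\le F:=4M/\rho .
\end{equation}
\end{theorem}

It follows that one more sample has about the same effect as increasing the population weight $s$ by $1/(\rho+v_{k,s})$. To state this, let $J_k^\pm(s)=\E\,\mathcal V_{k,s}(m_0)$ and $\mathcal L_k^\pm(s)=\E\int\ell_{\kappa'}(y-f_{m_0}(x))\,\mrd\nu$, where the sign indicates the upper or lower version.

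\begin{proposition}\label{prop:increment}
Let $\delta_1=2\Lambda\delta_0$. For admissible $(k,s)$ with $k<n$,
\[
J^+_{k+1}(s)\le J^+_k(s)+\frac{1+\delta_1}{\rho+v_{k,s}}\mathcal L^+_k(s)+\negl,\qquad
J^-_{k+1}(s)\ge J^-_k(s)+\frac{1-\delta_1}{\rho+v_{k,s}}\mathcal L^-_k(s)-\negl .
\]
\end{proposition}

\section{Generalization errors of the Gibbs measure}\label{sec:main}

Since $\mathcal L^\pm_k$ is the derivative of $J_k^\pm$ in $s$, Proposition~\ref{prop:increment} is a discrete transport equation. Its velocity does not depend on the labels or on the trained weights. Following its characteristics, we can exchange the whole sample for population weight. Proofs are in Appendix~\ref{app:main}.

Define the empirical and population free energies by
\[
J(b)=\E\min_m\{b\,\R(m,\nu_n)+2A^2\KL(m\|\gamma)\},\qquad P(u)=\min_m\{u\,\R(m,\nu)+2A^2\KL(m\|\gamma)\},
\]
and the tail of the population residual by
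\[
\omega=\E\big(|Y-f_*(X)|-M\big)_+^2 .
\]

\begin{proposition}[Free energy]\label{prop:free}
Let $\Xi=\delta R_*+\omega$. Then
\[
|J(b)-P(b_*)|\lesssim b\,\Xi+\negl,\qquad \E\big(|Y_n-f_{\hat m}(X_n)|-M\big)_+^2\lesssim\Xi+\negl .
\]
The same holds, with the values of $\eta$, $M$ and $\delta$ unchanged, if $b$ is multiplied by a factor in $[\frac12,2]$ or if the bounds in Assumption~\ref{ass:1}(i) are multiplied by $4$.
\end{proposition}

Differentiating this identity, and using Theorem~\ref{thm:response} once more, gives our main result.

\begin{theorem}[Errors of the Gibbs measure]\label{thm:main}
For every $K$ there is a constant $C$ with the following property. Suppose that Assumption~\ref{ass:1} holds, $b\ge1$ and $C\Lambda^C\delta\le1$, where $\Lambda$ and $\delta$ are given by \eqref{eq:params}. Put
\[
\mathcal E=C\Lambda^C\big(\sqrt\delta\,R_*+\sqrt{\omega R_*}\big)+n^{-K}.
\]
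Then
\begin{align}
\Big|\E\,\R(\hat m,\nu)-\frac{R_*}{1-q_2}\Big|&\le\mathcal E,\label{eq:test}\\
\Big|\E\,\R(\hat m,\nu_n)-\frac{(1-q_1)^2R_*}{1-q_2}\Big|&\le\mathcal E,\label{eq:train}\\
\Big|\gen-\frac{q_1(2-q_1)R_*}{1-q_2}\Big|&\le\frac bn\,\mathcal E,\label{eq:gen}\\
\big\|\E f_{\hat m}-f_*\big\|^2&\le\mathcal E.\label{eq:mean}
\end{align}
\end{theorem}

\begin{remark}[Size of the error]
The tail $\omega$ concerns only the population problem. If $\E(Y-f_*(X))^4\le HR_*$, then $\omega\le H\eta R_*$. For bounded $H$ and $\Lambda$, the errors in \eqref{eq:test} and \eqref{eq:train} are then of \emph{relative} size $\eta^{1/4}\sqrt{\log n}$, apart from the term $n^{-K}$. The theorem also allows $b/n$ to grow as a small power of $1/\delta$.
\end{remark}

\begin{remark}[The $\mathcal O(1/n)$ rate]
When $b\ll n$, the main term in \eqref{eq:gen} is asymptotic to $2\,\df_1(b_*)R_*/n$. The inequality $\df_1(b_*)\le b$ recovers the order $\beta^2/n$ of \cite{acs}. When $b\asymp n$, that order is no longer small, while \eqref{eq:gen} still identifies the WGE.
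\end{remark}

\begin{remark}[Cross-validation]
By \eqref{eq:test} and \eqref{eq:train}, the expected test error is approximately the expected training error divided by $(1-q_1)^2$. The number $q_1$ involves neither the labels nor the trained weights.
\end{remark}

\section{Application: The onset of feature learning in a one-hidden layer network}\label{sec:app}

We now solve the population problem in a standard model. This shows in particular that Theorem~\ref{thm:main} applies well outside the kernel regime. The proof is in Appendix~\ref{app:app}.

Let $N\sim\mathcal N(0,1)$, let $h_j$ be the orthonormal Hermite polynomials, and put $\hat\varphi_j=\E[\varphi(N)h_j(N)]$.

\begin{assumption}\label{ass:3}
In addition to Assumption~\ref{ass:2} with $\epsilon=1/d$:
\begin{enumerate}[(i)]
\item The activation is fixed and $\hat\varphi_j\neq0$ for all $j\ge1$.
\item $X\sim\mathcal N(0,I_d/d)$ and $|Y|\le1$. For a fixed $p$, let $\zeta\in\mbR^p$ consist of the first $p$ coordinates of $\sqrt d\,X$. The law of $Y$ given $X$ is a fixed function of $\zeta$.
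\item The ratio $\rho=n/b$ is fixed. As $d\to\infty$, we have $\log n/\log d\to\alpha\in(1,\infty)$ and $Ad/n\to a\in[0,\infty)$, and $A\ge d^c\sqrt{n/d}$ for some fixed $c>0$.
\end{enumerate}
\end{assumption}

By analyticity, (i) holds for all but countably many translates of $\tanh$. By rotation invariance, the choice of coordinates in (ii) is immaterial. Write $g(\zeta)=\E[Y|\zeta]$, and let $R_{\rm Bayes}=\E(Y-g(\zeta))^2$. For $u\in\mbR^p$ and $s>0$ define
\[
\varphi_{u,s}(\zeta)=\E_N\big[\varphi(u\cdot\zeta+sN)-\varphi(N)\big],\qquad \mathcal I(u,s)=\tfrac12\big(|u|^2+s^2-1\big)-\log s .
\]
For an integer $l\ge1$ and $t\ge0$, let $\Pi_t$ be the projection in $L^2(\mathcal N(0,I_p))$ onto the closed convex set
\[
\mathcal C_t=\big\{r:\ r\perp\text{polynomials of degree}\le l,\quad|\langle r,\varphi_{u,s}\rangle|\le t\,\mathcal I(u,s)\ \text{for all }u,s\big\}.
\]
Let $g_{>l}$ be the component of $g$ orthogonal to the polynomials of degree at most $l$.

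\begin{theorem}[Limiting risk]\label{thm:app}
Suppose Assumption~\ref{ass:3} holds.
\begin{enumerate}[(i)]
\item If $a=0$, then $\E\,\R(\hat m,\nu)=R_{\rm Bayes}/(1-q_2)+o(1)$ for every $\alpha>1$.
\item Suppose $l<\alpha<l+1$. Put $v_l=\frac12\sum_{j>l}\hat\varphi_j^2$ and $t=2a(\rho+v_l)$. Then
\[
\E\,\R(\hat m,\nu)\to R_\infty:=R_{\rm Bayes}+\|\Pi_tg\|^2,\qquad
\E\,\R(\hat m,\nu_n)\to\Big(\frac\rho{\rho+v_l}\Big)^2R_\infty .
\]
\item Suppose $g_{>l}\ne0$. Then
\[
t_c=\sup_{(u,s)\neq(0,1)}\frac{|\langle g_{>l},\varphi_{u,s}\rangle|}{\mathcal I(u,s)}
\]
is positive and finite. We have $\|\Pi_tg\|=\|g_{>l}\|$ for $t\ge t_c$, while $\|\Pi_tg\|<\|g_{>l}\|$ for $t<t_c$. Finally, $\|\Pi_tg\|\to0$ as $t\to0$.
\end{enumerate}
\end{theorem}

The excess risk $\|g_{>l}\|^2$ is that of the best polynomial of degree $l$, the familiar plateau of rotation-invariant kernel methods \cite{ghorbani}. The network leaves this plateau exactly when $a<t_c/(2(\rho+v_l))$. In the proof, the gain comes from a fraction of order $1/A$ of the hidden units aligning with the relevant directions. Such a fraction changes the predictor at order one, yet has a vanishing effect on $\df_1/n$.

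\begin{remark}[Sharpness]\label{rem:sharp}
For bounded $\Lambda$, Theorem~\ref{thm:main} requires $\eta\log^2n$ to be small. Its conclusion can fail when $\eta\to\infty$, however slowly. Take Gaussian inputs as above, a monotone activation, $l<\alpha<l+1$, $b=n$ and $A=o(\sqrt{n/d})$, and let $Y$ be an independent random sign. The Vapnik--Chervonenkis bound for half-spaces gives
\[
\E\,\R(\hat m,\nu_n)\ge1-2\,\E\sup_m\frac1n\sum_iY_if_m(X_i)\ge1-CA\sqrt{d/n}\to1 .
\]
Here $R_*=1$, so by \eqref{eq:spectrum} below the main term in \eqref{eq:train} tends to $(1+v_l)^{-2}<1$.
\end{remark}

\section{Conclusions and future works}

In the regime studied here, the generalization of a KL-regularized mean-field network splits into two separate problems. Sampling is described by two traces of the untrained kernel, and feature learning by a population problem at a higher temperature.

Our results concern expected errors, the quadratic loss, bounded neurons and positive temperature. They describe the Gibbs measure and make no claim about the time needed to reach it. Natural next steps are to treat general convex losses, unbounded activations and exact interpolation, and to describe the boundary case $\eta\asymp1$.

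\appendix

\section{Preliminaries}

\paragraph{Concentration:} By tensorization and Herbst's argument \cite{bgl}, a $1$-Lipschitz function of $(X_1,\dots,X_k)$ has variance at most $\epsilon$, and deviates from its mean by more than $u\sqrt\epsilon$ with probability at most $2e^{-u^2/2}$. Hence, for every unit vector $h$,
\begin{equation}\label{eq:subg}
\mathbb P\big(|\langle h,\phi_X\rangle|>(1+u)\sqrt\epsilon\big)\le2e^{-u^2/2},\qquad\text{and}\qquad\|\Sigma\|\le2\epsilon .
\end{equation}
Since $\|\phi_x\|\le1$, we also have $\tr\Sigma\le1$, and $x\mapsto\langle\phi_x,G\phi_x\rangle$ is $2$-Lipschitz whenever $\|G\|\le1$.

\paragraph{Entropy inequalities:} We use the Donsker--Varadhan inequality $\int h\,\mrd m-\KL(m\|m')\le\log\int e^h\mrd m'$, the Hellinger bound $\int(\sqrt{\mrd m/\mrd m'}-1)^2\mrd m'\le\KL(m\|m')$, and Pinsker's inequality, which gives
\begin{equation}\label{eq:pinsker}
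\|f_m-f_{m'}\|_\infty^2\le2A^2\KL(m\|m').
\end{equation}
For a standard Gaussian $\gamma$, Talagrand's inequality \cite{talagrand} states that $W_2(m,\gamma)^2\le2\KL(m\|\gamma)$.

\paragraph{Sample covariances:} Let $\xi_1,\dots,\xi_k$, $k\le n$, be i.i.d.\ vectors in a separable Hilbert space, with $\|\xi_i\|\le2$ and $S=\E[\xi_1\otimes\xi_1]$. With overwhelming probability,
\begin{equation}\label{eq:cov}
\tfrac k2S-CL\,I\preceq\sum_{i\le k}\xi_i\otimes\xi_i\preceq\tfrac{3k}2S+CL\,I .
\end{equation}
This follows from the intrinsic Bernstein inequality (\cite[Theorem 7.7.1]{tropp}; see \cite{minsker} for the passage to Hilbert spaces). For independent centred self-adjoint $T_i$ with $\|T_i\|\le U$ and $\sum\E T_i^2\preceq V$, that inequality reads
\[
\mathbb P\Big(\Big\|\sum T_i\Big\|\ge t\Big)\le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big),\qquad t\ge\|V\|^{1/2}+U/3 .
\]
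Take $W=(kS+2CL\,I)^{-1/2}$, $T_i=W(\xi_i\otimes\xi_i-S)W$, $U=2/(CL)$, $t=1/2$, and $V=U(kWSW+e\otimes e)$ for any unit vector $e$. Then $U\le\|V\|\le2U$ and $\tr V\le U(1+k)$, which gives \eqref{eq:cov}.

\paragraph{Optimality conditions:} Write \eqref{eq:hybrid} as $2A^2\KL(m\|\gamma)+\int\ell_z(y-f_m(x))\,\mu(\mrd z)$, where
\[
\mu=\frac1\rho\sum_{i\le k}\delta_{Z_i}+s\nu .
\]
We regard $\mu$ as a measure on the disjoint union of the $k$ sample points and the data space, so that each point $z$ has its own loss $\ell_z$. Its mass is at most $3b$.

The objective is strictly convex and lower semicontinuous in the density $\mrd m/\mrd\gamma$, and its sublevel sets are weakly compact in $L^1(\gamma)$. So $m_0$ exists and is unique. Let $r_0=y-f_{m_0}(x)$. By convexity, $m_0$ also minimizes the linearized objective
\begin{equation}\label{eq:lin}
m\mapsto2A^2\KL(m\|\gamma)-\int\ell_z'(r_0)f_m\,\mrd\mu ,
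\end{equation}
so $\log(\mrd m_0/\mrd\gamma)=\frac1{2A}\int\ell'_z(r_0)\phi_x\,\mrd\mu+\text{const}$. Writing $\Delta f=f_m-f_{m_0}$, we obtain the exact expansion
\begin{equation}\label{eq:expand}
\mathcal V_{k,s}(m)-\mathcal V_{k,s}(m_0)=2A^2\KL(m\|m_0)+\int B_z(\Delta f(x))\,\mu(\mrd z),
\end{equation}
where $B_z(u)=\ell_z(r_0-u)-\ell_z(r_0)+\ell_z'(r_0)u$. The function $B_z$ is convex and $0\le B_z(u)\le4\Lambda u^2$. Also $B_z(u)=u^2$ if $|r_0(z)|\le M/2$ and $|u|\le M/2$.

Since $f_\gamma=0$, \eqref{eq:pinsker} gives $\|f_{m_0}\|_\infty^2\le\mathcal V_{k,s}(\gamma)$. All residuals are therefore bounded by a fixed power of $n$, and events of negligible probability contribute negligibly to the expectations below.

\begin{lemma}\label{lem:resolvent}
Let $\Phi,\Psi$ be Hilbert--Schmidt operators with a common domain and with values in a Hilbert space containing $L^2(\gamma)$. Put $G_\Phi=(I+\Phi\Phi^*)^{-1}$ and $G_\Psi=(I+\Psi\Psi^*)^{-1}$. Then
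\[
|\tr\Sigma G_\Phi-\tr\Sigma G_\Psi|\le2\,\|\Psi-\Phi\|_{\HS}\,\|G_\Phi^{1/2}\Sigma^{1/2}\| .
\]
\end{lemma}
\begin{proof}
With $E=\Psi-\Phi$ we have $G_\Phi-G_\Psi=G_\Psi(\Psi E^*+E\Phi^*)G_\Phi$. Multiply by $\Sigma^{1/2}$ on both sides and take the trace. Bound the left factor $\Sigma^{1/2}$ and the factor $E$ in Hilbert--Schmidt norm. The operators $G_\Psi\Psi$, $G_\Psi$, $G_\Phi^{1/2}$ and $\Phi^*G_\Phi^{1/2}$ all have norm at most one.
\end{proof}

\begin{lemma}\label{lem:pop}
Let $r_u=y-f_{\mfm_u(\nu)}(x)$ and $\omega(u)=\int(|r_u|-M)_+^2\mrd\nu$.
\begin{enumerate}[(i)]
\item $\|r_u-r_{u'}\|\le|u-u'|\,\|r_u\|/u'$, and $P'(u)=\|r_u\|^2$.
\item Replacing $Y$ by $Y+h(X)$, for bounded $h$, moves $r_u$ by at most $\|h\|$. The new value of $P(u)$ is at least the old value plus $2u\langle r_u,h\rangle$.
\item $|J_0^\pm(u)-P(u)|\lesssim u\,\omega(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
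As in \eqref{eq:lin}, $\mfm_u(\nu)$ minimizes
\begin{equation}\label{eq:poplin}
m\mapsto2A^2\KL(m\|\gamma)-2u\langle r_u,f_m\rangle .
\end{equation}
Consider two population problems with parameters $u,u'$, residuals $r,r'$ and predictors $f,f'$. Adding their optimality inequalities gives $\langle ur-u'r',f-f'\rangle\ge0$. This yields the two stability bounds. The formula for $P'$ follows because $\|r_u\|^2$ is a continuous supergradient of the concave function $P$.

For the last claim in (ii), combine \eqref{eq:poplin} with $\|y+h-f\|^2\ge2\langle r_u,y+h-f\rangle-\|r_u\|^2$.

For (iii), we have $J_0^-\le P\le J_0^+$, and testing with $\mfm_u(\nu)$ gives $J_0^+(u)\le P(u)+4\Lambda u\,\omega(u)$. For $\kappa'=1/(4\Lambda)$, strong convexity gives
\[
\ell_{\kappa'}(r_u+e)\ge\ell_{\kappa'}(r_u)+\ell'_{\kappa'}(r_u)e+\kappa'e^2\ge r_u^2+2r_ue-(1+1/\kappa')(|r_u|-M)_+^2 .
\]
Together with \eqref{eq:poplin}, this shows $J_0^-(u)\ge P(u)-5\Lambda u\,\omega(u)$.
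\end{proof}

\section{Proofs from Section~\ref{sec:response}}\label{app:response}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
A fixed point exists since $T$ is continuous with values in $[0,1]$. With $u=s+k/(\rho+v)$,
\[
\frac{T(v)}{\rho+v}=\frac{\df_1(u)}{s(\rho+v)+k}
\]
is nonincreasing in $v$. Hence the increments of $(v-T(v))/(\rho+v)$ are at least those of the increasing function $v/(\rho+v)$. This gives uniqueness, the claim about signs, and $|v-T(v)|\ge\rho|v-v_{k,s}|/(\rho+v_{k,s})$. The last assertion follows from \eqref{eq:bstar} and $v_*\le\tau(\frac{n-1}nb_*)\le\frac n{n-1}v_*$.
\end{proof}

We first treat the untrained features. Define $\Phi:L^2(\mu)\to L^2(\gamma)$ by $\Phi c=\int c(z)\phi_x\,\mu(\mrd z)$, so that
\[
G_\Phi=\Big(I+s\Sigma+\frac1\rho\sum_{i\le k}\phi_i\otimes\phi_i\Big)^{-1},\qquad\phi_i=\phi_{X_i}.
\]

\begin{lemma}\label{lem:kernel}
For admissible $(k,s)$, with overwhelming probability,
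\[
\|G_\Phi^{1/2}\Sigma^{1/2}\|^2\lesssim L/b,\qquad|\tr\Sigma G_\Phi-v_{k,s}|\lesssim\sqrt{\epsilon L}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cov}, $(s+k/\rho)\Sigma\preceq C\Lambda L\,G_\Phi^{-1}$. Admissibility then gives the first bound.

Let $V=\tr\Sigma G_\Phi$ and $\bar V=\E V$. By Lemma~\ref{lem:resolvent} and \eqref{eq:subg}, $V$ is an $O(\sqrt\epsilon)$-Lipschitz function of the inputs, and removing one sample changes it by $O(\sqrt\epsilon)$. In particular $|V-\bar V|\lesssim\epsilon\sqrt L$ with overwhelming probability. Let $G_i$ denote $G_\Phi$ with the $i$-th sample removed. Concentration in $X_i$ gives
\begin{equation}\label{eq:quad}
\E\big|\langle\phi_i,G_i\phi_i\rangle-\bar V\big|\lesssim\sqrt\epsilon .
\end{equation}
Put $u=s+k/(\rho+\bar V)$ and $H=u\Sigma(I+u\Sigma)^{-1}$, so that $\|H\|\le1$. The resolvent identity and the Sherman--Morrison formula give
\[
u\big(V-\tau(u)\big)=\sum_{i\le k}\bigg[\frac{\tr HG_\Phi\Sigma}{\rho+\bar V}-\frac{\langle\phi_i,HG_i\phi_i\rangle}{\rho+\langle\phi_i,G_i\phi_i\rangle}\bigg].
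\]
The mean of $\langle\phi_i,HG_i\phi_i\rangle$ over $X_i$ is $\tr HG_i\Sigma$. This differs from $\tr HG_\Phi\Sigma$ by at most $\|\Sigma\|\le2\epsilon$, because $G_i-G_\Phi$ has rank at most one and norm at most one. By \eqref{eq:quad}, each summand therefore has expectation $O(\sqrt\epsilon)/(\rho+\bar V)$. Since $k/(\rho+\bar V)\le u$, we get $|\bar V-T(\bar V)|\lesssim\sqrt\epsilon$. Lemma~\ref{lem:fixed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
Taking $m=m_0$ shows $Q_x\ge0$. By \eqref{eq:expand} and \eqref{eq:pinsker}, $Q_x(t)\le\sup_u(2tu-u^2)=t^2$. We prove \eqref{eq:response} in six steps.

\emph{Step 1: the sample.} Condition on a sample for which the bounds of Lemma~\ref{lem:kernel} hold and $\sum_{i\le k}Y_i^2\lesssim nL$. Under Assumption~\ref{ass:2}, require also $\|\sum_{i\le k}X_iX_i^\top\|\lesssim n\epsilon L$. These events are overwhelming. For the labels this is Bernstein's inequality. For the inputs, apply \eqref{eq:cov} to $X_i\one_{|X_i|\le2}$, and use $n\epsilon\ge1$ and $\mathbb P(|X|>2)\le2e^{-1/(2\epsilon)}$, where $\epsilon\le L^{-4}$.

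On this event $\mathcal V_{k,s}(m_0)\le\mathcal V_{k,s}(\gamma)\lesssim bL$. With $S=\{z:|r_0(z)|\le M/2\}$, it follows that
\begin{equation}\label{eq:apriori}
\KL(m_0\|\gamma)\lesssim bL/A^2,\qquad\mu(S^c)\lesssim bL/M^2=b\eta L .
\end{equation}

\emph{Step 2: a coupling.} For a coupling $\pi$ of $\theta\sim m_0$ and $\bar\theta\sim\gamma$, put
\[
D(x)^2=\int\big(\phi(\theta,x)-\phi(\bar\theta,x)\big)^2\,\mrd\pi .
\]
We claim that $\pi$ can be chosen so that
\begin{equation}\label{eq:coupling}
\int D^2\mrd\nu\lesssim\eta^2L^2,\qquad\int D^2\mrd\mu\lesssim b\,\eta^2L^2,\qquad D(X)\lesssim\eta L\ \text{ with overwhelming probability}.
\end{equation}
In general, take a maximal coupling. Pinsker's inequality and \eqref{eq:apriori} give $D(x)^2\lesssim\sqrt{bL}/A$ for all $x$.

Under Assumption~\ref{ass:2}, take a $W_2$-optimal coupling. Then $D(x)^2\le x^\top\Gamma x$, where
\[
\Gamma=\tfrac12\int\big[(w-\bar w)^{\otimes2}+(w'-\bar w')^{\otimes2}\big]\mrd\pi,\qquad\tr\Gamma\le\KL(m_0\|\gamma)\lesssim bL/A^2 .
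\]
The first two claims follow from the bounds on the second moment matrices of the inputs. For the third, each unit projection of $X$ has mean at most $\sqrt\epsilon$ in absolute value and is sub-Gaussian at scale $\sqrt\epsilon$. Jensen's inequality over the eigenvectors of $\Gamma$ then gives $\E\exp(X^\top\Gamma X/(C\epsilon\tr\Gamma))\le2$.

\emph{Step 3: the trained resolvent.} We work in $L^2(\pi)$ and identify $\phi_x$ with $\phi(\bar\theta,x)$. The centred trained features are $\psi_x=\phi(\theta,x)-\int\phi(\cdot,x)\,\mrd m_0$. Centring is a contraction, so $\|\psi_x-\phi_x\|\le D(x)$. Define
\[
\Psi c=\int c(z)\lambda(z)\psi_x\,\mu(\mrd z),\qquad c\in L^2(\mu).
\]
Here $\lambda=1$ on $S$. On $S^c$ we take $\lambda=0$ in Step 5 and $\lambda=2\sqrt\Lambda$ in Step 6; Steps 3 and 4 apply to both choices. By \eqref{eq:apriori} and \eqref{eq:coupling},
\[
\|\Psi-\Phi\|^2_{\HS}=\int\|\lambda\psi_x-\phi_x\|^2\mrd\mu\lesssim b\eta L .
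\]
Lemmas~\ref{lem:resolvent} and~\ref{lem:kernel} now give $|\tr\Sigma G_\Psi-v_{k,s}|\lesssim\sqrt\eta\,L=\delta$. Set
\[
\chi_x=G_\Psi\phi_x,\qquad c_x=\Psi^*\chi_x,\qquad v(x)=\langle\phi_x,\chi_x\rangle .
\]
Then
\begin{equation}\label{eq:split}
\phi_x=\chi_x+\Psi c_x,\qquad v(x)=\|\chi_x\|^2+\|c_x\|_{L^2(\mu)}^2\le1 .
\end{equation}
The function $v$ is $2$-Lipschitz with mean $\tr\Sigma G_\Psi$. Hence $v(X)=v_{k,s}+O(\delta)$ with overwhelming probability.

\emph{Step 4: pointwise bounds.} In both cases of \eqref{eq:params} we have $\epsilon\le\eta^2$ and $\epsilon b/A^2\le\eta^2$. Also $(\rho A)^{-2}=b/(A^2n\rho)\le\eta^2/\rho$. Therefore
\begin{equation}\label{eq:force}
F/A\lesssim\sqrt\eta,\qquad F\sqrt{b\epsilon}/A\lesssim\sqrt\eta .
\end{equation}
By Cauchy--Schwarz, $\sup_\theta|(\Psi c)(\theta)|\lesssim\sqrt b\,\|c\|_{L^2(\mu)}$. So, for fixed $z'$ and $\theta$, the numbers $c_x(z')=\lambda(z')\langle\psi_{x'},G_\Psi\phi_x\rangle$ and $(\Psi c_x)(\theta)$ are linear functionals of $\phi_x$, with norms $O(1)$ and $O(\sqrt b)$. In particular they are bounded by a fixed power of $n$.

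Apply \eqref{eq:subg} for each fixed $z'$ and $\theta$, and then Fubini's theorem and Markov's inequality. We obtain levels $\lambda_1\lesssim\sqrt{\epsilon L}$ and $\lambda_2\lesssim\sqrt{b\epsilon L}$ such that, with overwhelming probability,
\begin{equation}\label{eq:tails}
\mu\big(|c_X|>\lambda_1\big)=\negl,\qquad\int_{\{|\Psi c_X|>\lambda_2\}}e^{F|\Psi c_X|/A}\,\mrd m_0=\negl .
\end{equation}
For the second bound we also used Cauchy--Schwarz and $\E_Xe^{2F|(\Psi c_X)(\theta)|/A}\le C$, which follows from \eqref{eq:subg} and \eqref{eq:force}. Note that
\begin{equation}\label{eq:small}
F\lambda_1\le M/4,\qquad F(3+\lambda_2)/A\lesssim\delta .
\end{equation}
Fix a value $x$ of $X$ for which all the overwhelming events above hold, and fix $|t|\le F$.

\emph{Step 5: the upper bound.} Take $\lambda=0$ on $S^c$. Then $\tilde c=c_x\one_{|c_x|\le\lambda_1}$ vanishes outside $S$. By \eqref{eq:small}, the tangent to $B_z$ at $t\tilde c(z)$ gives
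\[
B_z(u)\ge2t\tilde c(z)u-t^2\tilde c(z)^2\qquad\text{for all }z,u .
\]
Let $\xi=\psi_x-\Psi\tilde c$, a function of $\theta$ which is centred under $m_0$. Since $\Delta f(x')=A\int\psi_{x'}\mrd m$, the expansion \eqref{eq:expand} and the Donsker--Varadhan inequality give
\[
Q_x(t)\le t^2\|\tilde c\|_{L^2(\mu)}^2+2A^2\log\int e^{t\xi/A}\mrd m_0\le t^2\Big(\|c_x\|_{L^2(\mu)}^2+\int\xi^2e^{F|\xi|/A}\mrd m_0\Big).
\]
By \eqref{eq:tails}, $\Psi(c_x-\tilde c)$ is uniformly negligible, and the set $\{|\Psi c_x|>\lambda_2\}$ contributes negligibly to the last integral. On its complement $|\xi|\le3+\lambda_2$, so the exponential is $1+O(\delta)$. Finally, $\|\xi\|\le\|\chi_x\|+D(x)+\negl$ by \eqref{eq:split}. We conclude that $Q_x(t)\le(v(x)+O(\delta))t^2$.

\emph{Step 6: the lower bound.} Take $\lambda=2\sqrt\Lambda$ on $S^c$. Let $\tilde\chi$ be $\chi_x\one_{|\Psi c_x|\le\lambda_2}$ minus its $\pi$-mean. By \eqref{eq:split}, $\chi_x$ is centred. Thus $\|\tilde\chi-\chi_x\|=\negl$ by \eqref{eq:tails}, and $|t\tilde\chi/A|\lesssim\delta$ by \eqref{eq:small}.

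Let $m$ be the $\theta$-marginal of the probability measure $(1+t\tilde\chi/A)\pi$. Taking a marginal decreases relative entropy, and $(1+u)\log(1+u)\le u+\frac12u^2(1+|u|)$ for $|u|\le\frac12$. Hence
\[
2A^2\KL(m\|m_0)\le t^2\big(\|\chi_x\|^2+O(\delta)\big).
\]
We have $\Delta f(x')=t\langle\tilde\chi,\psi_{x'}\rangle$, so $\lambda(z')\Delta f(x')=t(c_x(z')+\negl)$ uniformly in $z'$. The inequality $B_{z'}(\Delta f(x'))\le\lambda(z')^2\Delta f(x')^2$ holds on $S^c$ by the choice of $\lambda$. It holds on $S\cap\{|c_x|\le\lambda_1\}$ because $|\Delta f|\le M/2$ there. The remaining set has negligible measure, so
\[
\int B_{z'}(\Delta f(x'))\,\mu(\mrd z')\le t^2\big(\|c_x\|^2_{L^2(\mu)}+\negl\big).
\]
Lastly, $t\Delta f(x)\ge t^2(v(x)-D(x)-\negl)$. Substituting these three bounds into the definition of $Q_x$, and using \eqref{eq:expand} and \eqref{eq:split}, gives $Q_x(t)\ge(v(x)-O(\delta))t^2$. Together with Step 3, this proves \eqref{eq:response}.
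\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:increment}]
Write $Z_{k+1}=(x,y)$ and $r=y-f_{m_0}(x)$. Let $\iota=\min\mathcal V_{k+1,s}-\min\mathcal V_{k,s}$, and let $\hat r$ be the residual at $(x,y)$ of the new minimizer. Then $\ell_\kappa(\hat r)/\rho\le\iota\le\ell_\kappa(r)/\rho$.

For a convex function $\ell$, put $\ell^\#(t)=\sup_u(2tu-\ell(u))$. A direct calculation gives, for $c>0$,
\[
(\ell_\kappa/c)^\#(t)=ct^2+(1/\kappa-1)\,c\,(|t|-M/c)_+^2 .
\]
Moreover
\begin{equation}\label{eq:dual}
\iota=\max_t\big\{2tr-Q_x(t)-(\ell_\kappa/\rho)^\#(t)\big\}.
\end{equation}
Indeed, Fenchel's inequality shows that $\iota$ is at least the right side. Equality holds at $t=\ell_\kappa'(\hat r)/(2\rho)$, because by convexity the new minimizer attains the supremum defining $Q_x(t)$ for this $t$. Now assume that \eqref{eq:response} holds.

In the upper version, $t=\hat r/\rho$ and $|\hat r|\le|r|$. If $|r|\le2M$, then $|t|\le F$, so \eqref{eq:dual} gives $\iota\le r^2/(\rho+v_{k,s}-\delta_0)$. If $|r|>2M$, then $\ell_{4\Lambda}(r)\ge\Lambda r^2$, so $\iota\le r^2/\rho\le\ell_{4\Lambda}(r)/(\rho+1)$. In both cases
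\[
\iota\le\frac{\ell_{4\Lambda}(r)}{\rho+v_{k,s}-\delta_0}.
\]

In the lower version, put $c=\rho+v_{k,s}+\delta_0$. The two parts of Theorem~\ref{thm:response} imply
\[
Q_x(t)\le(v_{k,s}+\delta_0)t^2+4(|t|-M/\rho)_+^2\qquad\text{for all }t .
\]
Since $c\ge\rho$ and $(4\Lambda-1)\rho\ge\rho+4$, it follows that $Q_x+(\ell_{1/2}/\rho)^\#\le(\ell_{1/(4\Lambda)}/c)^\#$. Then \eqref{eq:dual} gives $\iota\ge\ell_{1/(4\Lambda)}(r)/c$.

Take expectations, and use $\delta_0/\rho\le\delta_1/2$.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
The functions $J_k^\pm$ are nondecreasing in $s$. Testing with the minimizer at $s$ gives
\begin{equation}\label{eq:super}
J_k^\pm(s')\le J_k^\pm(s)+(s'-s)\mathcal L_k^\pm(s).
\end{equation}
Let $u_\pm=(1\pm8\Lambda\delta_1)b_*$. By \eqref{eq:bstar} and the monotonicity of $u\tau(u)$,
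\begin{equation}\label{eq:upm}
u_+(\rho+\tau(u_+))\ge(1+8\delta_1)n,\qquad u_-(\rho+\tau(u_-))\le(1-8\delta_1)n .
\end{equation}

\emph{Lower bound.} Let $h=(1-\delta_1)/(\rho+\tau(u_-))$ and $s_k=(n-k)h$. By \eqref{eq:upm}, for $k<n$,
\[
s_{k+1}+\frac k{\rho+\tau(u_-)}\ge(n-1)h\ge u_- .
\]
So $(k,s_{k+1})$ is admissible, and Lemma~\ref{lem:fixed} gives $v_{k,s_{k+1}}\le\tau(u_-)$. By Proposition~\ref{prop:increment} and \eqref{eq:super},
\[
J^-_{k+1}(s_{k+1})\ge J_k^-(s_{k+1})+h\mathcal L_k^-(s_{k+1})-\negl\ge J_k^-(s_k)-\negl .
\]
Summing over $k$ yields $J_n^-(0)\ge J_0^-(u_-)-\negl$.

\emph{Upper bound.} Let $h=(1+2\delta_1)/(\rho+\tau(u_+))$ and $s_k=u_+-kh$. By \eqref{eq:upm}, $h\le u_+/n$ and $s_n\ge3\delta_1u_+$. For $k<n$,
\[
s_{k+1}+\frac k\rho\ge\frac{u_+-h}2,\qquad s_{k+1}+\frac k{\rho+\tau(u_+)}\le u_+ .
\]
So $(k,s_{k+1})$ is admissible and $v_{k,s_{k+1}}\ge\tau(u_+)$.

We next compare $\mathcal L_k^+$ at $s=s_{k+1}$ and at $s+h=s_k$. For a fixed sample, let $f_0,f_1$ be the predictors of the two minimizers, and let $\mathcal L_0,\mathcal L_1$ be their population $\ell_{4\Lambda}$-losses. In the upper version $B_z(u)\ge u^2$. Adding the two instances of \eqref{eq:expand} therefore gives
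\[
2s\|f_1-f_0\|^2\le h(\mathcal L_0-\mathcal L_1).
\]
Convexity and $(\ell'_{4\Lambda})^2\le16\Lambda\ell_{4\Lambda}$ give $(\mathcal L_0-\mathcal L_1)^2\le16\Lambda\mathcal L_0\|f_1-f_0\|^2$. Using $\delta_1\ge2\Lambda n^{-1/4}$, we find
\[
\mathcal L_0-\mathcal L_1\le\frac{8\Lambda h}s\mathcal L_0\le\frac{3\Lambda}{n\delta_1}\mathcal L_0\le\frac{\delta_1}2\mathcal L_0 .
\]
Since $(1+2\delta_1)(1-\delta_1/2)\ge1+\delta_1$, Proposition~\ref{prop:increment} and \eqref{eq:super} give
\[
J^+_{k+1}(s_{k+1})\le J_k^+(s_{k+1})+h\mathcal L_k^+(s_k)+\negl\le J_k^+(s_k)+\negl .
\]
Thus $J_n^+(0)\le J_n^+(s_n)\le J_0^+(u_+)+\negl$.

\emph{Conclusion.} We have shown
\[
J_0^-(u_-)-\negl\le J_n^-(0)\le J_n^+(0)=J(b)\le J_0^+(u_+)+\negl .
\]
By Lemma~\ref{lem:pop}(i), $\omega(u_\pm)\lesssim\omega+\delta^2R_*$ and $|P(u_\pm)-P(b_*)|\lesssim b\delta R_*$. By Lemma~\ref{lem:pop}(iii), both ends of the chain are then $P(b_*)+O(b\Xi)+\negl$. This proves the first claim. Testing the lower objective with $\hat m$ gives
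\[
J_n^-(0)\le J(b)-\frac b2\,\E\big(|Y_n-f_{\hat m}(X_n)|-M\big)_+^2,
\]
which proves the second.

The label bounds, the lower bound on $b$, and the relation between $b$ and $\eta$ were used only up to constant factors. This gives the final assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $R_*=0$, then \eqref{eq:poplin} forces $\mfm_{b_*}(\nu)=\gamma$ and hence $Y=0$, so there is nothing to prove. Otherwise $\delta R_*\le\Xi\le2R_*$. Put
\[
\Upsilon=\sqrt{\Xi R_*}\le\sqrt\delta\,R_*+\sqrt{\omega R_*}.
\]
We omit negligible terms below. They will only be divided by quantities which are at least a fixed negative power of $n$.

\emph{Training error.} Differentiating $b=b_*/(1-q_1)$, with $u\,\df_1'(u)=\df_1(u)-\df_2(u)$, gives
\[
\frac{\mrd b_*}{\mrd b}=\frac{(1-q_1)^2}{1-q_2}\le\frac{b_*}b .
\]
The derivatives of $q_1$ and $q_2$ in $\log b_*$ are at most $2$, so $|\mrd^2b_*/\mrd b^2|\lesssim1/b$ by \eqref{eq:bstar}.

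Replace $b$ by $(1+\xi)b$, where $|\xi|\le\frac12$. Then $b_*$ changes by at most $|\xi|b_*$. By Lemma~\ref{lem:pop}(i), the population residual moves by $O(|\xi|\sqrt{R_*})$, so the new value of $\Xi$ is $O(\Xi+\xi^2R_*)$. Proposition~\ref{prop:free} yields
\[
J((1+\xi)b)-J(b)=\xi b\,\frac{(1-q_1)^2}{1-q_2}R_*+O\big(b\,\Xi+b\,\xi^2R_*\big).
\]
Testing with $\hat m$ shows that the left side is at most $\xi b\,\E\R(\hat m,\nu_n)$. Taking $\xi=\pm\frac14\sqrt{\Xi/R_*}$ proves \eqref{eq:train} with error $O(\Upsilon)$.

\emph{Generalization and test errors.} Let $m_0$ minimize the upper version of $\mathcal V_{n-1,0}$. Set
\[
r=Y_n-f_{m_0}(X_n),\qquad\hat r=Y_n-f_{\hat m}(X_n),\qquad t=\hat r/\rho,\qquad\Delta f=f_{\hat m}-f_{m_0}.
\]
Then $\E r^2=\E\R(m_0,\nu)$ and, by symmetry, $\E\hat r^2=\E\R(\hat m,\nu_n)\lesssim R_*$. Let $\Omega$ be the event that $|\hat r|\le2M$ and that Step 1 of the proof of Theorem~\ref{thm:response} and \eqref{eq:response} hold, with $X=X_n$. Since $\hat r^2\one_{|\hat r|>2M}\le4(|\hat r|-M)_+^2$, Proposition~\ref{prop:free} shows that
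\[
e:=|\hat r|\big(\sqrt\delta+\one_{\Omega^c}\big)\qquad\text{satisfies}\qquad\E e^2\lesssim\Xi .
\]

As noted after \eqref{eq:dual}, $\hat m$ attains the supremum defining $Q_{X_n}(t)$. Hence, for all $\xi$,
\[
2\xi t\,\Delta f(X_n)\le Q_{X_n}((1+\xi)t)-Q_{X_n}(t).
\]
The choices $\xi=\pm1$ give $0\le t\Delta f(X_n)\le2t^2$. On $\Omega$ we have $|t|\le F/2$, and the choices $\xi=\pm\sqrt\delta$, with Lemma~\ref{lem:fixed}, give $\Delta f(X_n)=(v_*+O(\sqrt\delta))t$. If $t=0$ then $\hat m=m_0$. Since $r=\hat r+\Delta f(X_n)$, we conclude from \eqref{eq:bstar} that
\begin{equation}\label{eq:loo}
\Big|r-\frac{\hat r}{1-q_1}\Big|\lesssim\frac e\rho .
\end{equation}

We also need the effect of $Z_n$ on the population risk. From $Q_{X_n}(t)\ge0$ and \eqref{eq:expand}, we get $2A^2\KL(\hat m\|m_0)\le4t^2$. So $\|\Delta f\|_\infty\le2|t|$ by \eqref{eq:pinsker}. On $\Omega$ we can do better. Write $\mrd\hat m/\mrd m_0=(1+h)^2$, where $\int h^2\mrd m_0\le2t^2/A^2$ by the Hellinger bound. Then
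\[
\Delta f(x)=2A\langle h,\psi_x\rangle+A\int h^2\psi_x\,\mrd m_0 .
\]
The first term has $L^2(\nu)$-norm at most $3|t|(\|\Sigma\|^{1/2}+\|D\|)$, and the second is at most $4|t|F/A$. Both are $O(\delta|t|)$, by \eqref{eq:subg}, \eqref{eq:coupling} and \eqref{eq:force}. In all cases, therefore,
\begin{equation}\label{eq:move}
\|\Delta f\|\lesssim e/\rho .
\end{equation}
By \eqref{eq:loo}, \eqref{eq:move} and Cauchy--Schwarz,
\[
\E\R(\hat m,\nu)=(1-q_1)^{-2}\,\E\R(\hat m,\nu_n)+O(\Upsilon/\rho).
\]
Now \eqref{eq:test} follows from \eqref{eq:train}. So does \eqref{eq:gen}, because $(1-q_1)^{-2}-1=(1+v_*/\rho)^2-1\lesssim1/\rho$.

\emph{Mean predictor.} Let $\bar e=\E f_{\hat m}-f_*$ and $r_*=y-f_*(x)$. We have $\|\bar e\|^2\lesssim R_*$ by \eqref{eq:test}, and $\|\bar e\|_\infty\le2\sqrt b$ by \eqref{eq:pinsker}. Hence there is $\xi_0$, with $1/\xi_0\lesssim1$, such that Proposition~\ref{prop:free} applies to the labels $Y+\xi\bar e(X)$ for all $|\xi|\le\xi_0$. The value of $b_*$ does not depend on the labels.

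Let $J^\xi$ be the corresponding empirical free energy. Testing with $\hat m$ gives an upper bound on $J^\xi$, while Proposition~\ref{prop:free} and Lemma~\ref{lem:pop}(ii) give a lower bound:
\[
P(b_*)+2\xi b_*\langle r_*,\bar e\rangle-O\big(b\,\Xi+b\,\xi^2R_*\big)\le J^\xi\le J(b)+2\xi b\,\E[\hat r\,\bar e(X_n)]+\xi^2b\|\bar e\|^2 .
\]
Take $\xi=\pm\xi_0\sqrt{\Xi/(2R_*)}$ and use $J(b)=P(b_*)+O(b\Xi)$. This gives
\[
(1-q_1)^{-1}\E[\hat r\,\bar e(X_n)]=\langle r_*,\bar e\rangle+O(\Upsilon).
\]
By \eqref{eq:loo} and \eqref{eq:move}, the left side also equals
\[
\E[r\,\bar e(X_n)]+O(\Upsilon)=\langle y-\E f_{m_0},\bar e\rangle+O(\Upsilon)=\langle r_*-\bar e,\bar e\rangle+O(\Upsilon).
\]
Thus $\|\bar e\|^2\lesssim\Upsilon$, which is \eqref{eq:mean}.
\end{proof}

\section{Proofs from Section~\ref{sec:app}}\label{app:app}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
In this proof, constants may depend on the fixed quantities in Assumption~\ref{ass:3}. The number $\Lambda$ is fixed and $\eta$ decays polynomially in $d$, so Theorem~\ref{thm:main} applies for large $d$, with $\delta\to0$. Also $b_*\asymp n$ and $A\to\infty$.

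\emph{Step 1: degrees of freedom.} Suppose $l<\alpha<l+1$. Let $\hat\varphi_j(s)$ be the Hermite coefficients of $\varphi(s\,\cdot)$. The nonzero eigenvalues of $\Sigma$ are those of the integral operator with kernel
\[
\langle\phi_x,\phi_{x'}\rangle=\frac12\sum_{j\ge1}\hat\varphi_j(|x|)\hat\varphi_j(|x'|)\Big(\frac{x\cdot x'}{|x||x'|}\Big)^j .
\]
The terms with $j\le l$ form a positive operator of rank $O(d^l)$. By interlacing, removing them changes $\df_1$ and $\df_2$ by $O(d^l)=o(n)$. The remaining operator is positive, has trace $v_l+o(1)$, and has squared Hilbert--Schmidt norm $O(d^{-l-1})=o(1/n)$. Using $u-u^2\le u/(1+u)\le u$, we find $\df_1(b_*)=b_*v_l+o(n)$ and $\df_2(b_*)=o(n)$. That is,
\begin{equation}\label{eq:spectrum}
v_*\to v_l,\qquad1-q_1\to\frac\rho{\rho+v_l},\qquad q_2\to0 .
\end{equation}
This step does not involve $A$ or the labels. Put $t_d=2Ad/b_*$. Then $t_d\to t$ in case (ii), and $t_d\to0$ for every $\alpha$ when $a=0$.

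\emph{Step 2: the sets $\mathcal C_t$.} Suppose $|\langle r,\varphi_{u,s}\rangle|\le t\,\mathcal I(u,s)$ for all $u,s$. Since $\mathcal I$ vanishes to second order at $(0,1)$, differentiating there gives $\hat\varphi_1\langle r,\zeta\rangle=0$ and $\hat\varphi_2\langle r,1\rangle=0$. So, in the definition of $\mathcal C_t$, it suffices to require orthogonality to the span $\mathcal P$ of the monomials of degrees $2,\dots,l$.

Mehler's formula gives, with $\varsigma^2=|u|^2+s^2$ and $u\ne0$,
\begin{equation}\label{eq:mehler}
\varphi_{u,s}(\zeta)=\text{const}+\sum_{j\ge1}\hat\varphi_j(\varsigma)\,(|u|/\varsigma)^j\,h_j(u\cdot\zeta/|u|).
\end{equation}
If $r$ is orthogonal to every $\varphi_{u,s}$, then $r\perp1$ by the previous paragraph. Taking $\varsigma=1$ and comparing powers of $|u|$ shows that all other Hermite components of $r$ vanish. Thus the $\varphi_{u,s}$ have dense span, and $\mathcal C_0=\{0\}$. Formula \eqref{eq:mehler} also gives
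\begin{equation}\label{eq:high}
|\langle r,\varphi_{u,s}\rangle|\le\|r\|\,(|u|/\varsigma)^{l+1}\qquad\text{if }r\perp\text{polynomials of degree}\le l .
\end{equation}

We can now prove (iii). Density gives $t_c>0$. Since $(|u|/\varsigma)^2\le\min(1,|u|^2/s^2)\le C\,\mathcal I(u,s)$, \eqref{eq:high} gives $t_c<\infty$. We have $\Pi_tg=\Pi_tg_{>l}$, and $g_{>l}\in\mathcal C_t$ exactly when $t\ge t_c$. Projection onto a closed convex set containing $0$ strictly reduces the norm of any point outside that set. Finally, the sets $\mathcal C_t$ decrease to $\{0\}$ as $t\downarrow0$, so $\Pi_tg\to0$.

\emph{Step 3: upper bound for the population problem.} The measure $\mfm_{b_*}(\nu)$ minimizes
\[
\mathcal W(m)=\|g-f_m\|^2+\frac{2A^2}{b_*}\KL(m\|\gamma).
\]
Fix a finite sum $f=\sum_ic_i\varphi_{u_i,s_i}$. Let $w$ and $w'$ be independent. For each $i$, move mass $2|c_i|/A$ from the prior to $\mathcal N((\sqrt d\,u_i,0),s_i^2I_d)$. Do this in the law of $w$ if $c_i>0$, and in the law of $w'$ otherwise. This Gaussian has relative entropy $d\,\mathcal I(u_i,s_i)$. The resulting network is
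\[
\sum_ic_i\,\E_N\big[\varphi(u_i\cdot\zeta+s_i|X|N)-\varphi(|X|N)\big],
\]
which converges to $f$ in $L^2$. By convexity of relative entropy,
\begin{equation}\label{eq:limsup}
\limsup_{d\to\infty}\min\mathcal W\le\|g-f\|^2+2t\sum_i|c_i|\,\mathcal I(u_i,s_i).
\end{equation}
If $a=0$, this holds with $t=0$ for every $\alpha$, and density gives $\|g-f_*\|\to0$. In the rest of this step and in Step 4, assume $a>0$ and $l<\alpha<l+1$.

We claim that \eqref{eq:limsup} remains true if an element of $\mathcal P$ is added to $f$. This is vacuous for $l=1$, so let $l\ge2$. Write the element as $\sum_{j=2}^lp_j$, with $p_j$ homogeneous of degree $j$. Let $H_j$ be the Hermite polynomial on $\mbR^p$ with leading part $p_j$, and let $w_{\le p}$ denote the first $p$ coordinates of $w$. Gaussian integration by parts gives
\[
\E_w\big[H_j(w_{\le p})\varphi(w\cdot x)\big]=\sqrt{j!}\,\hat\varphi_j(|x|)\,p_j(x_{\le p}/|x|).
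\]
Take $\sum_jd^{j/2}H_j(w_{\le p})/(\sqrt{j!}\,\hat\varphi_j)$, multiply it by $\one_{|w_{\le p}|\le\log d}$, and centre it. Call the result $H$. The truncation error in $L^2$ is smaller than every power of $1/d$.

Since $A\asymp n/d$ and $\alpha-1>l/2$, we have $\|H\|_\infty=o(A)$. So $1+2H/A$ is a probability density with respect to the prior of $w$, and we use it for the mass of $w$ which was not moved. This adds $\sum_jp_j(\zeta)+o(1)$ to the network in $L^2$. It adds $O(d^l/A^2)$ to the entropy bound, and hence $O(d^l/b_*)=o(1)$ to the penalty in $\mathcal W$. This proves the claim.

The infimum of $t\sum_i|c_i|\mathcal I(u_i,s_i)$ over representations of $f$ modulo $\mathcal P$ is a sublinear functional of $f$. By Step 2, its closure is the support function of $\mathcal C_t$. Optimizing \eqref{eq:limsup} and applying Fenchel duality, we obtain
\begin{equation}\label{eq:value}
\limsup_{d\to\infty}\min\mathcal W\le\max_{r\in\mathcal C_t}\mathcal D(r)=\mathcal D(\Pi_tg),\qquad\mathcal D(r):=2\langle r,g\rangle-\|r\|^2 .
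\end{equation}

\emph{Step 4: lower bound for the population problem.} Fix $\vartheta\in(0,1)$ and let $r=\vartheta\,\Pi_tg$. For a weight vector $w$, put $u=w_{\le p}/\sqrt d$ and $s^2=(|w|^2-|w_{\le p}|^2)/d$. Since $r\perp1$,
\[
U(w):=\frac{b_*}{2A}\E_X\big[r(\zeta)\varphi(w\cdot X)\big]=\frac d{t_d}\langle r,\varphi_{u,s}\rangle .
\]
Expanding the square and applying the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:lower}
\min\mathcal W\ge\|g-f_*-r\|^2+\mathcal D(r)-\frac{2A^2}{b_*}\log\int e^{U(w)-U(w')}\mrd\gamma .
\end{equation}
We show that the last term tends to zero.

For large $d$ we have $|U|\le\vartheta'd\,\mathcal I(u,s)$, with some $\vartheta'<1$. For every $\vartheta''<1$, the prior expectation of $\exp(\vartheta''d\,\mathcal I(u,s))$ stays bounded as $d\to\infty$. Indeed, $u$ and $s$ are independent, and the factor involving $u$ equals $(1-\vartheta'')^{-p/2}$. By Stirling's formula, the density of $s^2$ at $y$ is at most $C\sqrt d\,y^{-p/2-1}e^{-d(y-1-\log y)/2}$, so Laplace's method bounds the other factor.

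Next, \eqref{eq:high} gives $|U|\le C(b_*/A)(|w_{\le p}|/|w|)^{l+1}$. Every fixed $L^q$-norm of $U$ is therefore $O(b_*A^{-1}d^{-(l+1)/2})$. The variable $U(w)-U(w')$ is centred, so by H\"older's inequality
\[
\log\int e^{U(w)-U(w')}\mrd\gamma\le\frac12\int\big(U(w)-U(w')\big)^2e^{|U(w)|+|U(w')|}\mrd\gamma\le\frac{Cb_*^2}{A^2d^{l+1}} .
\]
The last term of \eqref{eq:lower} is thus $O(n/d^{l+1})=o(1)$. Comparing \eqref{eq:lower} with \eqref{eq:value} and letting $\vartheta\uparrow1$ shows that $\|g-f_*-\Pi_tg\|\to0$.

\emph{Step 5: conclusion.} In both cases (i) and (ii), $Y-f_*(X)$ differs by $o(1)$ in $L^2$ from $Y-g(\zeta)+(\Pi_tg)(\zeta)$, where $\Pi_tg=0$ if $a=0$. The latter variable is square integrable, and its law does not depend on $d$. Hence $R_*\to R_{\rm Bayes}+\|\Pi_tg\|^2$ and, since $M\to\infty$, also $\omega\to0$. So $\mathcal E\to0$ in Theorem~\ref{thm:main}. This gives (i) and, together with \eqref{eq:spectrum}, (ii).
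\end{proof}

\end{document}
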